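\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\co}{\mathcal{O}}
\DeclareMathOperator{\im}{Im}

\title{A One-Variable Proof that Dual Volume Sampling\\ is Strongly Rayleigh}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \emph{dual volume sampling}, which draws a set $S$ of $k$ columns of an $n\times m$ matrix $A$, where $n\le k\le m$, with probability proportional to $\det(A_SA_S^\top)$. Li, Jegelka and Sra (2017) proved that this distribution is strongly Rayleigh by applying a chain of closure theorems to a stable polynomial in $2m$ variables. We give a short proof that uses no theorem about multivariate stable polynomials. At any point with coordinates in the upper half-plane, the generating polynomials for $k=n,\dots,m$ are the coefficients of a single polynomial in one variable. A determinant formula places its zeros in the upper half-plane, so none of its coefficients can vanish. The same formula gives the marginals in a few lines, and with them the exact sampler and the derandomization of Li, Jegelka and Sra.
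\end{abstract}

\section{Introduction}

Experimental design, regression and sensor placement all call for a small, well-conditioned set of columns of a wide matrix $A\in\mathbb{R}^{n\times m}$ of rank $n$. Avron and Boutsidis~\cite{AB} proposed to draw such a set at random, according to
\begin{equation}\label{eq:dvs}
P(S;A)\propto\det(A_SA_S^\top),\qquad |S|=k,\quad n\le k\le m,
\end{equation}
where $A_S$ consists of the columns indexed by $S$. Li, Jegelka and Sra~\cite{LJS} named this \emph{dual volume sampling} (DVS) and gave polynomial-time algorithms for it. Their main structural theorem~\cite[Theorem~6]{LJS} says that DVS is \emph{strongly Rayleigh}: the polynomial
\begin{equation}\label{eq:pk}
p_k(z):=\sum_{|S|=k}\det(A_SA_S^\top)\prod_{i\in S}z_i
\end{equation}
does not vanish when every $z_i$ has positive imaginary part. Negative association and fast Markov chain sampling follow from this property.

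The proof in~\cite{LJS} starts from the stable polynomial $\det(A^\top A+\mathrm{Diag}(w)+\mathrm{Diag}(z))$. It reaches $p_k$ through five operations that preserve stability: truncation to one degree, identification of variables, differentiation, specialization and inversion. The substantial step is the truncation theorem of Borcea, Br\"and\'en and Liggett~\cite[Corollary~4.18]{BBL}. That theorem comes from their results on homogenization, which draw on the theory of hyperbolic polynomials.

\paragraph{Contributions.} The results of~\cite{LJS} are reproved here from one interpolation formula (Lemma~\ref{lem:interp}).
\begin{itemize}
\item[--] We prove the strong Rayleigh theorem at full strength (Theorem~\ref{thm:sr}). The idea is to fix $z$, treat all sample sizes at once, and use the identity
\[
\sum_{k=n}^m p_k(z)\,t^{k-n}=\prod_{i=1}^m(1+tz_i)\cdot\det\Big(\sum_{i=1}^m\frac{a_ia_i^\top}{t+1/z_i}\Big),
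\]
where the $a_i$ are the columns of $A$. The right side shows where the zeros in $t$ lie, and this makes the truncation theorem and the other closure theorems unnecessary. The entire proof is Lemma~\ref{lem:interp} together with Section~\ref{sec:sr}.
\item[--] We obtain the marginals by one substitution in the same lemma (Theorem~\ref{thm:marg}), in place of the perturbation analysis in~\cite[Appendix~B]{LJS}. The exact sampler and its derandomization follow, within the running times of~\cite{LJS}.
\end{itemize}
We do not need the standing assumption of~\cite{LJS} that every $n$ columns are independent.

\subsection{Connections and earlier work}

\textbf{Generating functions.} Lemma~\ref{lem:interp} is known as a formula for the expected determinant under Bernoulli sampling; see Derezi\'nski and Mahoney~\cite{DM} and Derezi\'nski, Liang and Mahoney~\cite{DLM}. Singh and Xie~\cite{SX} and Nikolov, Singh and Tantipongpipat~\cite{NST} compute marginals as coefficients of determinantal polynomials. Kozyrev and Osinsky~\cite[Lemma~1]{KO} reach essentially the polynomial of Theorem~\ref{thm:marg} by a perturbation argument. What we add is the use of this generating function at complex points to prove stability.

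\textbf{Stable polynomials.} Our argument that a matrix is nonsingular is the standard one for determinantal polynomials~\cite[Theorem~8.1]{COSW},~\cite[Proposition~2.4]{BB}. Proposition~\ref{prop:gl} is the classical Gauss--Lucas argument, which also underlies the differentiation step in~\cite{LJS}.

Two other routes to Theorem~\ref{thm:sr} can be assembled from the literature. By~\cite{DLM}, DVS is a determinantal process conditioned on its size, so one can combine the stability of such processes with the truncation theorem. Alternatively, one can pass from $p_k$ to $p_{k+1}$ using the closure theorems of Choe, Oxley, Sokal and Wagner for duals and principal truncations~\cite[Section~4]{COSW}. We have not seen the second route applied to DVS, but it is the closest in spirit to ours. The substitution $z_i\mapsto1/(t+1/z_i)$ does the work of those multivariate operations in a single formula.

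\textbf{Algorithms.} Faster exact samplers than that of~\cite{LJS} are now known~\cite{DW,KO}, and the deterministic bound is also attained by greedy removal of columns~\cite{AB}. Section~\ref{sec:alg} shortens the analysis of the algorithms in~\cite{LJS} and claims no improvement over these other methods.

\paragraph{Notation.} Throughout, $A\in\mathbb{R}^{n\times m}$ has rank $n$, as it must for~\eqref{eq:dvs} to define a distribution, and its columns are $a_1,\dots,a_m$. For $S\subseteq[m]=\{1,\dots,m\}$ we put $S_c=[m]\setminus S$ and $z^S=\prod_{i\in S}z_i$. Note that $\det(A_SA_S^\top)=0$ if $|S|<n$. We write $[t^j]f$ for the coefficient of $t^j$ in a power series $f$, and $A^\dagger$ for the pseudoinverse. The open upper half-plane is $\HH=\{w\in\mathbb{C}:\im w>0\}$. The map $w\mapsto1/w$ exchanges $\HH$ and $-\HH$. Running times count arithmetic operations.

\section{A Generating Function for Dual Volume Sampling}\label{sec:alg}

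We first express all the weights $\det(A_SA_S^\top)$ through one determinant, and then read off the marginals. A reader who wants only the strong Rayleigh property can go from Lemma~\ref{lem:interp} directly to Section~\ref{sec:sr}.

\subsection{Marginals}

\begin{lemma}[Interpolation]\label{lem:interp}
For every $x\in\mathbb{C}^m$,
\[
\det\Big(\sum_{i=1}^m x_i\,a_ia_i^\top\Big)=\sum_{S\subseteq[m]}\det(A_SA_S^\top)\prod_{i\in S}x_i\prod_{i\notin S}(1-x_i).
\]
\end{lemma}
\begin{proof}
Both sides are affine in each $x_i$; on the left this is because $a_ia_i^\top$ has rank at most one. They agree on $\{0,1\}^m$, and hence everywhere.
\end{proof}

Fix $k$. For $|T|\le k$ let
\[
N_A(T):=\sum_{S\supseteq T,\ |S|=k}\det(A_SA_S^\top),\qquad\text{so that}\qquad P(T\subseteq S;A)=\frac{N_A(T)}{N_A(\emptyset)}.
\]

\begin{theorem}[Marginals]\label{thm:marg}
For every $T\subseteq[m]$ with $|T|\le k$,
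\[
N_A(T)=[t^{k-|T|}]\;(1+t)^{m-n-|T|}\det(A_TA_T^\top+tAA^\top).
\]
In particular, the partition function is $N_A(\emptyset)=\binom{m-n}{k-n}\det(AA^\top)$.
\end{theorem}
\begin{proof}
In Lemma~\ref{lem:interp}, take $x_i=1$ for $i\in T$ and $x_i=t/(1+t)$ for $i\notin T$. Only sets $S\supseteq T$ contribute, and
\begin{equation}\label{eq:marg}
\sum_{S\supseteq T}\det(A_SA_S^\top)\,t^{|S|-|T|}=(1+t)^{m-|T|}\det\Big(A_TA_T^\top+\frac{t}{1+t}A_{T_c}A_{T_c}^\top\Big).
\end{equation}
The $n\times n$ matrix on the right equals $(A_TA_T^\top+tAA^\top)/(1+t)$. Now compare coefficients.
\end{proof}

Appendix~\ref{app} converts this into the singular value form stated in~\cite[Theorem~2]{LJS}.

\paragraph{Complexity.} The determinant in Theorem~\ref{thm:marg} is $\det(AA^\top)$ times the characteristic polynomial of $-(AA^\top)^{-1}A_TA_T^\top$. Given the two Gram matrices, it takes $\co(n^3)$ operations to compute. The required coefficients of $(1+t)^{m-n-|T|}$ take $\co(k)$ operations and are shared by all sets $T$ of the same size. A marginal thus costs $\co(mn^2)$ from scratch.

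\subsection{Sampling}

A $k$-set containing $T$ has $k-|T|$ elements outside $T$. Hence, for $|T|<k$,
\begin{equation}\label{eq:rec}
\sum_{i\notin T}N_A(T\cup\{i\})=(k-|T|)\,N_A(T).
\end{equation}

\begin{corollary}[Exact sampling]
An exact sample from $P(\cdot\,;A)$ can be drawn in $\co(kmn^3)$ operations.
\end{corollary}
\begin{proof}
Start with $T=\emptyset$. While $|T|<k$, add an index $i\notin T$ with probability $N_A(T\cup\{i\})/\big((k-|T|)N_A(T)\big)$. These numbers sum to one by~\eqref{eq:rec}, and $N_A(T)$ stays positive. If $\det(A_SA_S^\top)>0$, then along each of the $k!$ orderings of $S$ the probabilities telescope to $P(S;A)/k!$. There are at most $km$ marginals to evaluate, each with a Gram matrix obtained by a rank-one update.
\end{proof}

\subsection{Derandomization}

As in~\cite{LJS}, the method of conditional expectations removes the randomness.

\begin{theorem}[Deterministic selection]
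In $\co(kmn^4)$ operations one can find a $k$-set $S$ such that $A_S$ has rank $n$ and
\[
\|A_S^\dagger\|_F^2\le\frac{m-n+1}{k-n+1}\|A^\dagger\|_F^2,\qquad
\|A_S^\dagger\|_2^2\le\frac{n(m-n+1)}{k-n+1}\|A^\dagger\|_2^2 .
\]
\end{theorem}
\begin{proof}
Let $A^j$ be $A$ without row $j$, and put $\Phi(T)=\sum_{j=1}^nN_{A^j}(T)\ge0$, where an empty determinant is $1$. Whenever $A_S$ has rank $n$, Cramer's rule gives
\[
\|A_S^\dagger\|_F^2=\operatorname{tr}\big((A_SA_S^\top)^{-1}\big)=\frac{\sum_j\det\big(A^j_S(A^j_S)^\top\big)}{\det(A_SA_S^\top)} .
\]
This formula for $S=[m]$, with Theorem~\ref{thm:marg} for $A$ and each $A^j$, yields
\[
\frac{\Phi(\emptyset)}{N_A(\emptyset)}=\frac{\binom{m-n+1}{k-n+1}}{\binom{m-n}{k-n}}\|A^\dagger\|_F^2=\frac{m-n+1}{k-n+1}\|A^\dagger\|_F^2 .
\]
Grow $T$ from $\emptyset$ one index at a time, minimizing $\Phi/N_A$ among the extensions with $N_A>0$. Both $\Phi$ and $N_A$ satisfy~\eqref{eq:rec}, so such an extension exists and the ratio never increases. At the final $k$-set $S$ the ratio is $\|A_S^\dagger\|_F^2$, which proves the first bound. The second follows from $\|A_S^\dagger\|_2\le\|A_S^\dagger\|_F$ and $\|A^\dagger\|_F^2\le n\|A^\dagger\|_2^2$. The procedure evaluates $\co(kmn)$ marginals.
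\end{proof}

\section{The Strong Rayleigh Property and Markov Chain Sampling}

A polynomial in $m$ variables with real coefficients is \emph{real stable} if it has no zero in $\HH^m$. A probability measure $\mu$ on subsets of $[m]$ is \emph{strongly Rayleigh} if $\sum_S\mu(S)z^S$ is real stable~\cite{BBL}. For DVS this polynomial is a positive multiple of $p_k$.

\subsection{Strong Rayleigh Property via One Variable}\label{sec:sr}

\begin{theorem}[{Li, Jegelka and Sra~\cite[Theorem~6]{LJS}}]\label{thm:sr}
Let $A\in\mathbb{R}^{n\times m}$ have rank $n$, and let $n\le k\le m$. Then $p_k(z)=\sum_{|S|=k}\det(A_SA_S^\top)z^S$ is real stable. Thus $P(\cdot\,;A)$ is strongly Rayleigh.
\end{theorem}

Besides Lemma~\ref{lem:interp}, we use one classical fact about polynomials in one variable.

\begin{prop}[Gauss--Lucas]\label{prop:gl}
If $f(t)=c_0+c_1t+\dots+c_dt^d$ with $c_d\ne0$ has all its zeros in $\HH$, then $c_0,\dots,c_d$ are all nonzero.
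\end{prop}
\begin{proof}
We have $c_0=f(0)\ne0$. Suppose $d\ge1$, and let $r_1,\dots,r_d$ be the zeros. If $\im t\le0$, then $f'(t)/f(t)=\sum_j1/(t-r_j)$ lies in $\HH$, so $f'(t)\neq0$. Thus $f'$ also has all its zeros in $\HH$, and by induction on $d$ its coefficients $c_1,2c_2,\dots,dc_d$ are nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sr}]
Fix $z\in\HH^m$ and set
\[
f(t):=\sum_{k=n}^m p_k(z)\,t^{k-n}.
\]
The top coefficient is $p_m(z)=\det(AA^\top)\,z_1\cdots z_m\ne0$. By Proposition~\ref{prop:gl}, it suffices to show that $f(t)\ne0$ whenever $\im t\le0$.

For such $t$, the number $t+1/z_i$ lies in $-\HH$. Hence $1+tz_i\ne0$ and
\[
w_i:=\frac{z_i}{1+tz_i}=\frac{1}{t+1/z_i}\in\HH .
\]
Put $M=\sum_iw_i\,a_ia_i^\top$. Lemma~\ref{lem:interp} with $x_i=tw_i$, for which $1-x_i=1/(1+tz_i)$, gives
\[
t^n\det(M)\prod_{i}(1+tz_i)=\sum_{S}\det(A_SA_S^\top)\,t^{|S|}z^S=t^nf(t).
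\]
Cancelling $t^n$, and using continuity at $t=0$, we get
\begin{equation}\label{eq:key}
f(t)=\det(M)\prod_{i}(1+tz_i).
\end{equation}
Since $A$ is real and has rank $n$, every nonzero $v\in\mathbb{C}^n$ satisfies
\[
\im(v^*Mv)=\sum_i(\im w_i)\,|a_i^\top v|^2>0 .
\]
So $M$ is nonsingular, and $f(t)\ne0$ by~\eqref{eq:key}.
\end{proof}

\paragraph{Remark.} The two facts about $\HH$ used in this proof are both special cases of the theorem. For $k=n$, equation~\eqref{eq:key} at $t=0$ shows that the theorem asserts the nonsingularity of $\sum_iz_ia_ia_i^\top$. For $n=1$ and $A=(1,\dots,1)$, the numbers $p_k(z)/k$ are, up to sign, the non-leading coefficients of $\prod_i(t-z_i)$, so the theorem asserts Proposition~\ref{prop:gl}. Every proof must therefore establish these two facts. Ours adds to them only the identity~\eqref{eq:key}.

\subsection{Implications: Mixing Time}

The mixing bound of~\cite[Theorem~10]{LJS} follows from Theorem~\ref{thm:sr} just as it does there. Let $\mu$ be a distribution on $k$-subsets of $[m]$, with $k<m$. From a state $S$, the \emph{lazy exchange chain} picks $i\in S$ and $j\notin S$ uniformly, and moves to $S'=(S\setminus\{i\})\cup\{j\}$ with probability $\frac12\min\{1,\mu(S')/\mu(S)\}$. Let $C_\mu$ be the minimum, over adjacent states in the support, of the larger of the two transition probabilities between them.

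Anari, Oveis Gharan and Rezaei~\cite[Theorem~1.1]{AOR} prove that if $\mu$ is strongly Rayleigh and $\mu(S_0)>0$, then the chain started at $S_0$ has total variation mixing time $\tau_{S_0}(\varepsilon)\le C_\mu^{-1}\log\big(1/(\varepsilon\mu(S_0))\big)$. The larger transition probability is always $1/(2k(m-k))$, so for DVS
\[
\tau_{S_0}(\varepsilon)\le 2k(m-k)\log\frac{1}{\varepsilon\,P(S_0;A)} .
\]
This consequence is the only place where we rely on a cited theorem.

\section{Conclusion}

Dual volume sampling is easier to analyze when all sample sizes are kept together, because the generating function is then one $n\times n$ determinant times a product of linear factors. At real points this formula gives the marginals. At complex points it reduces the strong Rayleigh property to locating the zeros of a polynomial in one variable.

\appendix
\section{Marginals in Singular Value Form}\label{app}

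Let $A_T=Q\Sigma V^\top$ be a compact singular value decomposition, with $\Sigma$ invertible of size $r$, and complete $Q$ to an orthogonal matrix $[Q\ \ Q^\perp]$. Put
\[
B=(Q^\perp)^\top A_{T_c},\qquad C=\Sigma^{-1}Q^\top A_{T_c},\qquad W=\begin{bmatrix}I\\ C\end{bmatrix}.
\]
Since $A$ has rank $n$ and $(Q^\perp)^\top A_T=0$, the matrix $B$ has full row rank $b=n-r$. Let $\Pi=I-B^\top(BB^\top)^{-1}B$ be the orthogonal projection onto $\ker B$, and write $e_j(X)=[t^j]\det(I+tX)$. We claim that
\begin{equation}\label{eq:svd}
N_A(T)=\det(\Sigma)^2\,\det(BB^\top)\;e_{k-|T|-b}(W\Pi W^\top).
\end{equation}
This is the formula of~\cite[Theorem~2]{LJS}, read as its proof there requires: the parameter $\varepsilon$ is set to $0$, and the factor printed as $(Q_B^\perp)^\top Q_B^\perp$ is the projection $\Pi$.

\begin{proof}
Let $t>0$ and $s=t/(1+t)$. In the basis $[Q\ \ Q^\perp]$, the matrix on the right of~\eqref{eq:marg} is
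\[
\begin{bmatrix}\Sigma(I+sCC^\top)\Sigma & s\Sigma CB^\top\\ sBC^\top\Sigma & sBB^\top\end{bmatrix}.
\]
Taking the Schur complement of the lower right block shows that its determinant is
\[
\det(\Sigma)^2\det(BB^\top)\,s^b\det(I+sC\Pi C^\top).
\]
Write $\Pi=UU^\top$, where $U$ has $m-|T|-b$ orthonormal columns. Using $\det(I+XY)=\det(I+YX)$ twice, and $W^\top W=I+C^\top C$, we find
\begin{align*}
(1+t)^{m-|T|}s^b\det(I+sC\Pi C^\top)
&=t^b\det\big((1+t)I+tU^\top C^\top CU\big)\\
&=t^b\det(I+tW\Pi W^\top).
\end{align*}
Comparing coefficients of $t^{k-|T|}$ in~\eqref{eq:marg} gives~\eqref{eq:svd}.
\end{proof}

\end{document}
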